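# Closed-form likelihood: an Abel–Ruffini theorem for smooth discrete graphical models

Claude

*Autonomous unpublished manuscript*

## Abstract

The algebraic approach to learning Bayesian network (BN) structures rests on an explicit formula for the maximized likelihood. We ask which other discrete models have a closed formula. The models considered are given by factorizations of marginals, for instance by conditional independence statements. They are assumed to be smooth at the uniform distribution on every sample space. We prove a dichotomy. Either the models agree near the uniform distribution with those of one BN structure, or there is a constant $k_0$ such that the Galois group of the maximum likelihood estimator involves the symmetric group $S_m$ whenever every variable has more than $k_0+m$ states. In the second case, once $m\ge5$, neither the estimator nor the maximized likelihood can be written using radicals, exponentials, logarithms and integrals. For smooth conditional independence models and for hierarchical models over a set $N$ of variables, $k_0=2^{|N|+2}$ suffices. In particular, a hierarchical model, an LWF chain graph or an acyclic directed mixed graph has a closed-form estimator on all sample spaces if and only if it defines a BN structure.

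## 1 Introduction

Studený, Hemmecke and Lindner (2010) represent a BN structure by a zero-one vector, its *characteristic imset*, and show that the usual quality criteria are affine functions of this vector. For criteria based on the maximized likelihood, the reason is a product formula. Given a table $n$ of counts, the fitted table of an acyclic directed graph $G$ is

$$\hat p(x)=\prod_{A\subseteq N} n_A(x_A)^{e_G(A)}, \tag{1}$$

where $n_A$ are the marginal tables and $e_G$ is the Möbius transform of the characteristic imset.

Imsets were designed for general conditional independence (CI) structures (Studený, 2005) and have been carried over to mixed graphs (Andrews et al., 2022; Hu and Evans, 2024). In these wider classes the likelihood is usually maximized by iteration. It is natural to ask whether an exact formula, perhaps much more complicated than (1), has been overlooked.

Earlier work mostly concerns *rational* formulas. Huh (2014) and Duarte, Marigliano and Sturmfels (2021) describe the general shape of a rational estimator. Geiger, Meek and Sturmfels (2006) show that an undirected graphical model has one only if it is decomposable, and Coons and Sullivant (2021) settle the question for two-way quasi-independence models.

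However, an irrational estimator may still have a closed form. The model of no three-way interaction for three binary variables leads to a cubic equation (Bartlett, 1935). Hauenstein, Rodriguez and Sturmfels (2014) found likelihood equations of degree six that are solvable by radicals. To our knowledge, solvability has been ruled out for discrete graphical models only through particular examples, such as the binary four-cycle (Geiger, Meek and Sturmfels, 2006).

In this paper we treat every list of factorization statements about marginals whose models are smooth at the uniform distribution. Theorem 2 shows that there are two possibilities. Either the list defines a BN structure near the uniform distribution, and (1) applies, or its estimator has no closed form once all variables have sufficiently many states. In the latter case arbitrarily large symmetric groups occur in the Galois groups. Both qualifications have a reason. Without smoothness the estimator is not even continuously differentiable at the uniform table, and Bartlett's example shows that the number of states matters.

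The proof views a table as a family of slices that share finitely many parameters. If the shared parameters depend only on the sum of the slices, for each way of slicing, then (1) follows. Otherwise the likelihood of a slice has a singularity that moves with the data. Near this singularity the likelihood equations imitate the general polynomial equation of degree $m$. The alternative is in the spirit of the classical theorem on sufficient statistics (Koopman, 1936).

Section 2 fixes the terminology. Section 3 extends the characteristic imset to our models, and Section 4 describes the slices. The central argument is in Section 5. Section 6 recovers the graph and proves the main theorem, and Section 7 applies it to the standard classes of graphical models.

## 2 Basic concepts

### 2.1 Tables and imsets

Let $N$ be a finite set of variables, $|N|\ge2$. A *sample space* is a product $\mathsf X=\prod_{i\in N}\mathsf X_i$ of finite sets with $|\mathsf X_i|\ge2$. A *table* is a positive function $p$ on $\mathsf X$. Its total is $|p|$, and its marginal $p_A$ is regarded as a function on $\mathsf X$. The all-ones table $\mathbf 1$ represents the uniform distribution. We do not normalize tables, so our models are cones.

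The *interaction space* $V_A$ consists of the functions of $x_A$ that sum to zero over $x_i$ for each $i\in A$. These spaces decompose $\mathbb R^{\mathsf X}$ orthogonally, and $\Pi_A$ denotes the projection onto $V_A$.

For an acyclic directed graph $G$ over $N$, let $M(G,\mathsf X)$ be the set of tables that factorize recursively according to $G$. Writing $\delta_A$ for the unit vector indexed by $A$, put

$$e_G=\delta_\emptyset+\sum_{i\in N}\big(\delta_{\{i\}\cup pa_G(i)}-\delta_{pa_G(i)}\big),\qquad c_G(A)=\sum_{B\supseteq A}e_G(B). \tag{2}$$

Thus $c_G$ is the characteristic imset, extended by the value 1 to sets with at most one element. We use the following facts from (Studený, Hemmecke and Lindner, 2010). The vector $c_G$ determines the BN structure. For $A\ne\emptyset$, it equals 1 if $A\setminus\{i\}\subseteq pa_G(i)$ for some, necessarily unique, $i\in A$, and it equals 0 otherwise. Counting parameters therefore gives $\dim M(G,\mathsf X)=\sum_A c_G(A)\dim V_A$.

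### 2.2 Factorization structures

A *statement* is a pair $(B,\mathcal A)$, where $\emptyset\neq B\subseteq N$ is its *margin* and $\mathcal A$ is a class of sets with union $B$. A table $p$ satisfies it if $p_B$ is a product of functions of $x_A$, $A\in\mathcal A$. A *structure* $\mathcal I$ is a list of statements, and $M(\mathcal I,\mathsf X)$ is the set of tables satisfying all of them.

A CI statement is the case $|\mathcal A|=2$, and a hierarchical log-linear model is given by one statement with margin $N$. All these are marginal models in the sense of Bergsma and Rudas (2002).

We call $\mathcal I$ *smooth* if, for every $\mathsf X$, the set $M(\mathcal I,\mathsf X)$ is a submanifold near $\mathbf 1$. This holds whenever the maximum likelihood estimators are continuously differentiable near $\mathbf 1$, because a smooth retract is a submanifold.

### 2.3 Algebraic functions

An analytic, possibly vector-valued, function is *algebraic* if its components are algebraic over the field of rational functions of its arguments. Its *branches* are its analytic continuations. Its *Galois group* is that of the normal closure of the field generated by its components, over the complex rational functions. This is also the group of permutations of the branches induced by loops.

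A group *involves* $S_m$ if $S_m$ is a quotient of one of its subgroups. A function has a *closed form* if it is obtained from rational functions by finitely many arithmetic operations, radicals, exponentials, logarithms and integrations. This class is closed under differentiation. We need three standard facts.

* **(F1)** An algebraic function with a closed form has a solvable Galois group (Khovanskii, 2014). In particular, that group does not involve $S_5$.
* **(F2)** If $f(a,t)$ is algebraic and analytic near $(a_0,0)$, the Galois group of $f(a,0)$ is a quotient of a subgroup of the Galois group of $f$. Indeed, a decomposition group at $t=0$ maps onto the Galois group of the residue field extension.
* **(F3)** Near a general point of an irreducible hypersurface with local equation $t=0$, each branch of a non-zero scalar algebraic function is $t^\gamma$, $\gamma\in\mathbb Q$, times a nowhere vanishing holomorphic function of a root $t^{1/\nu}$ and of the other coordinates. This is the Puiseux expansion.

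## 3 Characteristic imset of a structure

**Definition 1.** A statement $(B,\mathcal A)$ *excludes* a set $A$ if $A\subseteq B$ and $A$ is contained in no member of $\mathcal A$. The *characteristic imset* $c_{\mathcal I}$ has value 0 on the sets excluded by some statement of $\mathcal I$, and value 1 on the others.

Sets with at most one element are never excluded. A table satisfies $(B,\mathcal A)$ iff $\Pi_A\log p_B=0$ for all $A$ that the statement excludes. The next lemma identifies $c_{\mathcal I}$ with a tangent space, a point of view taken from (Evans, 2020).

**Lemma 1.** *Let $\mathcal I$ be smooth. For each $A$ with $c_{\mathcal I}(A)=0$, let $B(A)$ be the margin of any statement excluding $A$. Near $\mathbf 1$, the model $M(\mathcal I,\mathsf X)$ is given by*

$$\Pi_A\log p_{B(A)}=0\qquad\text{for all $A$ with } c_{\mathcal I}(A)=0, \tag{3}$$

*and its tangent space at $\mathbf 1$ is $T=\bigoplus_{c_{\mathcal I}(A)=1}V_A$.*

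*Proof.* The left side of (3) has differential $\Pi_A$ at $\mathbf 1$. Hence (3) defines a manifold near $\mathbf 1$ with tangent space $T$, and this manifold contains the model.

Let $c_{\mathcal I}(A)=1$ and let $f\in V_A$ be small. For a statement $(B,\mathcal A)$ of $\mathcal I$, the marginal $(\mathbf 1+f)_B$ is constant if $A\not\subseteq B$. Otherwise it is a function of $x_A$, and $A$ lies in a member of $\mathcal A$. So $\mathbf 1+f$ is in the model. The tangent space of the model therefore contains $T$, and the two manifolds agree near $\mathbf 1$. □

From now on $\mathcal I$ is smooth. For data $n$ near $\mathbf 1$, the log-likelihood $\langle n,\log p\rangle-|p|$ attains its maximum over the model near $\mathbf 1$. By the implicit function theorem it has exactly one critical point $\Psi(n)$ there, and $\Psi$ is analytic and algebraic. Since the model is a cone, $|\Psi(n)|=|n|$, and $\Psi(n)/|n|$ is the usual maximum likelihood estimate.

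We call $\Psi$ the *estimator* and denote its Galois group by $\mathrm{Gal}(\mathcal I,\mathsf X)$. The estimator is homogeneous of degree one and commutes with relabelling the states of a variable. The maximized log-likelihood $L$ satisfies $\nabla L=\log\Psi$, so the matrix

$$H(n)=D\log\Psi(n)$$

is symmetric. Linearizing the likelihood equations shows that $H(\mathbf 1)$ is the orthogonal projection onto $T$.

## 4 Slicing a table

Fix $i\in N$ and $\mathsf Y=\prod_{j\ne i}\mathsf X_j$, and let $K=|\mathsf X_i|$ vary. A table $p$ is a list of *slices* $p_1,\dots,p_K\in\mathbb R^{\mathsf Y}$, with sum $p_+$. We write the slices of the data as $n_s=w_sv_s$, where $w_s$ is a scalar *weight*.

**Lemma 2.** *There exist an integer $r\le2|\mathsf Y|-1$, a ball $\Omega\subseteq\mathbb R^{\mathsf Y}$ around $\mathbf 1$, and analytic algebraic maps*

* *$\varphi(v,z)\in\mathbb R^{\mathsf Y}_{>0}$, for $v\in\Omega$ and $z$ in a ball of $\mathbb R^r$,*
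* *$z_K(v,w)$ with values in that ball, for $K\ge1$, $v\in\Omega^K$ and $0\ne w\in\mathbb R^K_{\ge0}$,*

*such that the following holds with $\ell(v,z)=\langle v,\log\varphi(v,z)\rangle-|v|$.*

*(a) $\nabla_v\ell=\log\varphi$.*

*(b) Slices of weight zero do not affect $z_K$, and every value of $z_K$ is a value of $z_{r+1}$.*

*(c) At $z=z_K(v,w)$, the form $\sum_s w_s\,d_z\ell(v_s,z)$ vanishes on the image of $dz_K$.*

*(d) For $K\ge2$ and all $v_s$ near $\mathbf 1$, $w_s$ near $1$, the slices of $\Psi(w_1v_1,\dots,w_Kv_K)$ are $w_s\varphi(v_s,z_K(v,w))$.*

*Proof.* A statement excluding $A$ also excludes the supersets of $A$ within its margin. So in Lemma 1 we may take $B(A\cup\{i\})=B(A)$ whenever $c_{\mathcal I}(A)=0$ and $i\in B(A)\setminus A$.

For $\emptyset\ne A\subseteq B\subseteq N\setminus\{i\}$ and a table $q$ on $\mathsf Y$, let $R_A^B(q)$ list the numbers $\exp\langle f,\log q_B\rangle$, where $f$ runs through an integer basis of $V_A\subseteq\mathbb R^{\mathsf Y}$. These are rational functions, homogeneous of degree zero, whose gradients at $\mathbf 1$ form that basis. The equations (3) fall into three groups, indexed by non-empty sets $A\subseteq N\setminus\{i\}$.

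* If $c_{\mathcal I}(A)=0$ and $i\in B(A)$, the equations for $A$ and $A\cup\{i\}$ together say that $R_A^{B(A)\setminus\{i\}}(p_s)=\mathbf 1$ for all $s$.
* For every other $A$ with $c_{\mathcal I}(A\cup\{i\})=0$, the vector $R_A^{B(A\cup\{i\})\setminus\{i\}}(p_s)$ does not depend on $s$.
* If $c_{\mathcal I}(A)=0$ and $i\notin B(A)$, then $R_A^{B(A)}(p_+)=\mathbf 1$.

Abbreviate the three groups as

$$a_0(p_s)=\mathbf 1,\qquad a(p_s)=\theta,\qquad b(p_+)=\mathbf 1. \tag{4}$$

Here $\theta$ is a free parameter with at most $|\mathsf Y|-1$ components, and $a_0,a,b$ do not depend on $K$. Let $U_0,U_a,U_b$ be the spans of their gradients at $\mathbf 1$. Then $U_0$ is orthogonal to both $U_a$ and $U_b$.

Put $z=(\theta,\lambda)$ with $\lambda\in\mathbb R^{\mathsf Y}$. For $v,\theta,\lambda$ near $\mathbf 1$, let $\varphi(v,z)$ be the critical point near $\mathbf 1$ of

$$q\mapsto\langle v,\log q\rangle-\langle\lambda,q\rangle\qquad\text{on }\{a_0(q)=\mathbf 1,\ a(q)=\theta\}.$$

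This set is a cone, so $\langle\lambda,\varphi\rangle=|v|$ and the critical value is $\ell(v,z)$. Differentiating the critical value gives (a), and also $\nabla_\lambda\ell=-\varphi$.

For weights with sum 1, consider the following system in $z$ and a point $\bar p$ of the cone $\{b=\mathbf 1\}$:

$$\sum_sw_s\nabla_\theta\ell(v_s,z)=0,\qquad \sum_sw_s\varphi(v_s,z)=\bar p,\qquad \lambda-\mathbf 1\text{ is normal to the cone at }\bar p. \tag{5}$$

If all $v_s=\mathbf 1$, the system does not depend on $K$ or $w$, and it is solved by taking $\theta,\lambda,\bar p$ equal to $\mathbf 1$.

This solution is non-degenerate. Indeed, a solution of the linearized system satisfies

$$\dot\varphi\perp U_0+U_b,\qquad \dot\lambda\in U_b,\qquad \dot\varphi+\dot\lambda\in U_0.$$

Pairing the last relation with $\dot\varphi$ gives $\dot\varphi=0$. Then $\dot\lambda\in U_0\cap U_b=0$, and the variations of $\theta$ and $\bar p$ vanish too.

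Consequently, if $\Omega$ is small, (5) has a unique solution in a fixed neighbourhood for all $K$, $v$ and $w$. This solution is non-degenerate, hence analytic and algebraic in $(v,w)$. Let $z_K(v,w)$ be its $z$-part, with general weights first normalized.

The data enter (5) only through the convex combination $\sum_sw_s\nabla_z\ell(v_s,z)\in\mathbb R^r$. Carathéodory's theorem gives (b).

By (5), the form in (c) is a multiple of $\langle\bar p,d\lambda\rangle$. Normality to a cone gives $\langle\lambda-\mathbf 1,\bar p\rangle=0$ and $\langle\lambda-\mathbf 1,d\bar p\rangle=0$ as $(v,w)$ varies. Hence $\langle\bar p,d\lambda\rangle=0$, which is (c).

Finally, $p_s=w_s\varphi(v_s,z_K)$ satisfies (4). Under a variation of $p$ that preserves (4), the log-likelihood changes by

$$\Big\langle\sum_sw_s\nabla_\theta\ell(v_s,z_K),\dot\theta\Big\rangle+\langle\lambda-\mathbf 1,\dot p_+\rangle=0.$$

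So $p$ is the critical point near $\mathbf 1$, which proves (d). □

Put $\Phi_K(v,w)=\big(\varphi(v_s,z_K(v,w))\big)_{s\le K}$. The substitution $(v,w)\mapsto(n,w)$ is birational. By (d), the Galois group of $\Phi_K$ is therefore $\mathrm{Gal}(\mathcal I,\mathsf X)$.

**Corollary 1.** *If $\mathrm{Gal}(\mathcal I,\mathsf X)$ involves $S_m$, it still does after states are added to any variables.*

*Proof.* By (b), setting $w_{K+1}=0$ in $\Phi_{K+1}$ recovers $\Phi_K$. Apply (F2), adding one state at a time. □

## 5 The alternative for one variable

Call a subvariety of $(\mathbb C^*)^k$ *free* if it is not invariant under any subtorus of positive dimension. The following lemma is essentially known; compare (Gabber and Loeser, 1996). We include a proof.

**Lemma 3.** *Let $W\subseteq(\mathbb C^*)^k$ be closed, irreducible and free.*

*(a) The cosets of positive-dimensional subtori contained in $W$ lie in a countable union of proper subvarieties of $W$.*

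*(b) Every point of a Zariski dense open subset of $W$ is a non-degenerate critical point, on $W$, of $\langle\kappa,\log\xi\rangle$ for some $\kappa\in\mathbb C^k$.*

*Proof.* There are countably many subtori $\mathbb T$. For each one of positive dimension, $\{\xi:\xi\mathbb T\subseteq W\}$ is a proper closed subset of $W$. This gives (a).

The pairs $(\xi,\kappa)$, where $\xi$ is a smooth point of $W$ and is critical for $\kappa$, form a vector bundle of total dimension $k$. The projection to $\kappa$ has invertible differential exactly at the non-degenerate critical points. If one such point exists, (b) follows by irreducibility.

Otherwise, near a general pair, the projection has constant rank $k-j$ with $j\ge1$, and its image is a manifold. On the bundle we have $\langle\kappa,d\log\xi\rangle=0$, and thus $\sum_l d\kappa_l\wedge d\log\xi_l=0$. So along the fibre over $\kappa$, the form $d\log\xi$ takes values in the annihilator $U$ of the tangent space of the image at $\kappa$. Both $U$ and the fibre have dimension $j$, so the fibre is an open piece of $\xi\exp(U)$. The Zariski closure of this set is a coset of a positive-dimensional subtorus, and it lies in $W$. As $\xi$ is general, this contradicts (a). □

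Let $D_s$ denote the $K\times K$ matrix with a single 1, in position $(s,s)$.

**Theorem 1.** *Let $\mathcal I$ be smooth, and fix $i$ and $\mathsf Y$. At least one of the following holds.*

*(i) For every $K\ge2$ there are matrix-valued functions $H_0,H_1$ such that, near $\mathbf 1$,*

$$H(n)=\sum_{s=1}^K D_s\otimes H_0(n_s)+\mathbf 1\mathbf 1^{\top}\otimes H_1(n_+). \tag{6}$$

*(ii) $\mathrm{Gal}(\mathcal I,\mathsf X)$ involves $S_m$ whenever $K>8|\mathsf Y|+m$.*

*Proof.* We extend the maps of Lemma 2 holomorphically to complex neighbourhoods of their domains.

*Step 1: removing redundant parameters.* Let $Z$ be the Zariski closure of the image of $z_{r+1}$. It is irreducible and, by Lemma 2(b), contains the images of all $z_K$. The forms $d_z\ell(v,\cdot)$, $v\in\Omega$, have the same span as the forms $d_z\log\varphi_y(v,\cdot)$, $v\in\Omega$, $y\in\mathsf Y$. This follows from the definition of $\ell$ and Lemma 2(a).

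Choose a general point $(v^*,w^*)$. Near it, $z_{r+1}$ is a submersion onto a smooth piece of $Z$ on which this span has constant dimension $d\le r$. Select $d$ of the functions $\varphi_y(v,\cdot)$ with independent differentials, and call them $\zeta\in\mathbb C^d$. Locally, $\varphi$ and $\ell$ depend on $z\in Z$ only through $\zeta$. We write $\varphi(v,\zeta)$ and $\ell(v,\zeta)$; the former is still algebraic.

By Lemma 2(c), $\zeta(v,w)=\zeta(z_K(v,w))$ is a critical point of

$$F_{v,w}(\zeta)=\sum_sw_s\,\ell(v_s,\zeta). \tag{7}$$

This holds near $(v^*,w^*)$, and also after appending slices of small weight.

*Step 2: the case (i).* Suppose that $\nabla_v^2\ell(v,\zeta)$ does not depend on $\zeta$. By analytic continuation in the arguments of $z_{r+1}$, the matrix $\nabla_v^2\ell(v,z)$ is the same for all values $z$ of all the maps $z_K$. Fix one such value $z_0$. Lemma 2(a) and (d) give

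$$\log\Psi(n)_s=\log\varphi(n_s,z_0)+Q(n),$$

where $Q$ does not depend on $s$. Since $H$ and $\nabla_v^2\ell$ are symmetric, $\partial Q/\partial n_t=(\partial Q/\partial n_s)^{\top}$ for all $s,t$. So these matrices coincide, $Q$ is a function of $n_+$, and (6) follows.

From now on $\nabla_v^2\ell$ depends on $\zeta$. We fix $m\ge2$ and prove (ii).

*Step 3: critical points give branches.* Append $d$ slices of weight zero whose forms $d\ell(v_s,\cdot)$ span the cotangent space at $\zeta(v^*,w^*)$. There are now $J=r+1+d$ slices. Differentiating the equation $dF_{v,w}=0$ in $w_s$ shows that the Hessian of $F_{v,w}$ maps $\partial\zeta/\partial w_s$ to $-d\ell(v_s,\cdot)$. Hence the critical point is non-degenerate, and $w\mapsto\zeta(v,w)$ is a submersion.

Let $\Sigma\subseteq\mathbb C^{\mathsf Y}\times\mathbb C^d$ be a hypersurface off which all branches of $\varphi$ are holomorphic with non-zero components. After a small change of $(v,w)$, no pair $(v_s,\zeta(v,w))$ lies in $\Sigma$. We call these $v_1,\dots,v_J$ the *old slices*.

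For $K\ge J$, continue the map $(v_1,\dots,v_K,\zeta)\mapsto(\varphi(v_s,\zeta))_s$ along all paths on which every $(v_s,\zeta)$ avoids $\Sigma$. Keep the germs at which the forms $d\ell(v_s,\cdot)=\langle v_s,d\log\varphi(v_s,\cdot)\rangle$ span the cotangent space. They form a connected complex manifold $E$.

As in (Huh, 2014), the pairs consisting of a point of $E$ and complex weights with $dF_{v,w}=0$ form a vector bundle over $E$. Its projection to $(v,w)$ is locally invertible exactly at the non-degenerate critical points. These form the complement of a proper analytic subset, hence a connected set, and this set contains the solution $\zeta(v,w)$ of Step 1. We conclude:

(∗) *Every non-degenerate critical point of (7) lying over $E$ extends to a local solution $\zeta(v,w)$ for which $(\varphi(v_s,\zeta(v,w)))_s$ is a branch of $\Phi_K$.*

Next, let $\xi(\zeta)=(\varphi(v_s,\zeta))_{s\le J}$, with the old slices fixed. This map is an immersion wherever the old forms $d\ell(v_s,\cdot)$ span. Let $W$ be the Zariski closure of its image in $(\mathbb C^*)^{J|\mathsf Y|}$, an irreducible variety of dimension $d$.

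The variety $W$ is free. Indeed, $F_{v,w}$ has the form $\langle\kappa,\log\xi\rangle$ plus a constant. It has a non-degenerate critical point, which we can move to a smooth point of $W$ by changing $w$. Multiplication by a torus element changes $\langle\kappa,\log\xi\rangle$ only by a constant, so an invariant variety has no isolated critical points.

*Step 4: a moving pole.* By polarization, there is a line $v(\tau)=v_0+\tau v'$ with $v'\in\mathbb Z^{\mathsf Y}$ such that

$$g(\tau,\zeta)=\partial_\tau^2\,\ell(v(\tau),\zeta)$$

depends on $\zeta$. We take $v_0\in\Omega$ general, so that $\{v_0\}\times\mathbb C^d\not\subseteq\Sigma$. By Lemma 2(a), $g=\partial_\tau f/f$ for the algebraic function $f=\prod_y\varphi_y(v(\tau),\zeta)^{v'_y}$.

Some coefficient of the monic minimal polynomial of $g$ depends on $\zeta$. It has a pole along an irreducible hypersurface $\Delta\subseteq\mathbb C\times\mathbb P^d$ on which $\tau$ is not constant. So some branch of $g$ is unbounded near a general point of $\Delta$.

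The hypersurface $\Delta$ is not of the form $\mathbb C\times\Delta_0$. If it were, (F3) would give $f=t^\gamma P$ with $t$ independent of $\tau$ and $P$ nowhere zero, and $g=\partial_\tau P/P$ would be bounded. Therefore, near a general point, $\Delta$ is a graph $\tau=h(\zeta)$, where $h$ is algebraic and $dh\ne0$. By (F3),

$$g=(h-\tau)^{-\beta}\,P\big((h-\tau)^{1/\nu},\zeta\big),\qquad\beta>0, \tag{8}$$

with $P$ holomorphic and nowhere zero.

Reach this branch along a path in $(\tau,\zeta)$ on which $(v(\tau),\zeta)$ and all the old pairs $(v_s,\zeta)$ avoid $\Sigma$. Continue $\varphi$, $\ell$ and $\xi$ along the same path. Since $\Delta$ projects onto $\mathbb P^d$, we may work in a neighbourhood of a general point of $\Delta$ in which the old pairs avoid $\Sigma$, the old forms span, and $\xi$ is an embedding. We may also assume that $(v(\tau),\zeta)$ avoids $\Sigma$ there, except on $\Delta$.

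*Step 5: the directions along the pole.* By Lemma 3(a), this neighbourhood contains a $\zeta$ such that $\xi(\zeta)$ lies on no coset of a positive-dimensional subtorus contained in $W$. Let $\{h=\tau^*\}$ be the local level set through it. The Zariski closure of its image under $\xi$ is irreducible, has dimension $d-1$, and is free.

By Lemma 3(b), some function

$$F(\zeta)=\langle\kappa,\log\xi(\zeta)\rangle=\sum_{s\le J}\langle\kappa_s,\nabla_v\ell(v_s,\zeta)\rangle$$

has a non-degenerate critical point when restricted to this level set. (If $d=1$, take $F=0$.) Choose coordinates $(t,\eta)$ centred at that point, with $t=h-\tau^*$. Then $\eta=0$ is a non-degenerate critical point of $F(0,\eta)$.

For $0\le k\le m$, differentiating (8) gives

$$g_k(\zeta):=\partial_\tau^{k+2}\ell(v(\tau),\zeta)\big|_{\tau=\tau^*}=t^{-\beta-k}P_k(t^{1/\nu},\eta).$$

Here $P_k$ is holomorphic, and $P_k(0,0)\ne0$ because $\beta(\beta+1)\cdots(\beta+k-1)\ne0$.

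*Step 6: the general polynomial.* For $\alpha\in\mathbb C^{m+1}$ and small $\rho>0$, put

$$F_{\alpha,\rho}=F+\sum_{k=0}^m\alpha_k\,\rho^{\beta+k+1/2}g_k .$$

Substitute $t=\rho\sigma$ with $|\sigma-1|\le\frac12$. As $\rho\to0$,

$$\partial_\eta F_{\alpha,\rho}\to\partial_\eta F(0,\eta),\qquad 
\rho^{-1/2}\partial_\sigma F_{\alpha,\rho}\to-\sigma^{-\beta-m-1}\sum_{k=0}^m(\beta+k)\,\alpha_kP_k(0,\eta)\,\sigma^{m-k}.$$

The convergence is uniform in $\sigma$, in small $\eta$ and in bounded $\alpha$. The limiting critical equations say that $\eta=0$ and that $\sigma$ is a root of a polynomial of degree $m$. This polynomial can be prescribed arbitrarily through $\alpha$, and its simple roots give non-degenerate solutions.

Choose finitely many loops of polynomials with a common base point, such that the roots stay distinct and in $|\sigma-1|<\frac12$, and such that the resulting permutations generate $S_m$. These are loops of vectors $\alpha$. By compactness and the implicit function theorem, for small $\rho$ the functions $F_{\alpha,\rho}$ have $m$ non-degenerate critical points that follow the roots along each loop and undergo the same permutations. Fix such a $\rho$.

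Now replace the derivatives of $\ell$ in $F$ and in the $g_k$ by finite differences with a small step $\varepsilon$. This turns $F_{\alpha,\rho}$ into a function of the form (7), with weights depending affinely on $\alpha$ and with the slices

$$v_s,\quad v_s+\varepsilon\kappa_s\quad(s\le J),\qquad v(\tau^*+j\varepsilon)\quad(0\le j\le m+2).$$

The approximation is uniform on a neighbourhood of the compact set in use. So for small $\varepsilon$ the $m$ critical points and their permutations persist. They lie over $E$, because the perturbed slices can be continued along the path of Step 4 and the old forms span.

By (∗), these points give $m$ branches of $\Phi_K$, where

$$K=2J+m+3\le4r+m+5\le8|\mathsf Y|+m+1.$$

The branches are distinct because $\xi$ is an embedding. Perturb the loops slightly to avoid the singularities of the other branches. They then generate a subgroup of the Galois group that induces $S_m$ on these $m$ branches. Corollary 1 extends the conclusion to all larger $K$. □

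## 6 Back to the directed graph

It remains to understand the case in which (6) holds for every variable.

**Lemma 4.** *Suppose that, on a sample space $\mathsf X$, formula (6) holds for every $i\in N$. Define integers $e(B)$ by $\sum_{B\supseteq A}e(B)=c_{\mathcal I}(A)$ for all $A\subseteq N$. Then, near $\mathbf 1$,*

$$\Psi(n)(x)=\prod_{A\subseteq N}n_A(x_A)^{e(A)}. \tag{9}$$

*Proof.* For each variable, the matrices $D_s$ and $\mathbf 1\mathbf 1^\top$ are linearly independent. By (6), $H(n)$ lies in the tensor product of their spans. So it has a unique expression

$$H(n)=\sum_C\mu_C(n)\,\mathbf 1_C\mathbf 1_C^{\top},$$

where $C$ runs through the cylinders $\{x: x_A=\text{const}\}$, $A\subseteq N$, and $\mathbf 1_C$ is the indicator of $C$.

Fix a cylinder $C$ with base $A$. If $i\in A$, then (6) shows that $\mu_C$ depends only on the slice selected by $C$. If $i\notin A$, it depends only on the sum of the slices along $i$. Together these conditions say that $\nabla\mu_C$ is a multiple of $\mathbf 1_C$. Moreover, $\mu_C$ is homogeneous of degree $-1$, so $\mu_C(n)\langle\mathbf 1_C,n\rangle$ is constant. By symmetry under relabelling, this constant depends only on $A$. Call it $e'(A)$.

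Then $H(\mathbf 1)$ acts on $V_A$ as multiplication by $\sum_{B\supseteq A}e'(B)$. It is also the projection onto $T$, so $e'=e$.

Hence the two sides of (9) have the same logarithmic derivative. At $n=\mathbf 1$, the right side equals $|\mathsf X|^{c_{\mathcal I}(\emptyset)}\big/\prod_i|\mathsf X_i|^{c_{\mathcal I}(\{i\})}=1$, and so does the left. □

The next proof uses the idea by which Studený and Haws (2013) identify the lattice points of a relaxation of the standard imset polytope.

**Lemma 5.** *Let $e$ be an integer vector with $\sum_Ae(A)=1$ and $\sum_{A\ni i}e(A)=1$ for all $i$. Suppose that*

$$\sum_{x\in\mathsf X}\ \prod_{A\subseteq N}p_A(x_A)^{e(A)}=1 \tag{10}$$

*for every positive distribution $p$ on $\mathsf X$. Then $e=e_G$ for an acyclic directed graph $G$.*

*Proof.* Let $\mathcal U$ be a class of non-empty sets that is closed under supersets, and fix $x\in\mathsf X$. Give $x'$ the mass $\varepsilon$ if $\{i:x'_i=x_i\}\in\mathcal U$ and the mass 1 otherwise, and normalize. As $\varepsilon\to0$, the marginal $p_A(x_A)$ has order $\varepsilon$ for $A\in\mathcal U$ and order 1 for all other $A$. The term of (10) at $x$ is bounded, so $\sum_{A\in\mathcal U}e(A)\ge0$.

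Thus $e-\delta_\emptyset$ has total zero, and a non-negative sum on every class closed under supersets. By the feasibility theorem for flows (Gale, 1957), it is the net inflow of a non-negative integer flow on the arcs $B\to B\cup\{i\}$, $i\notin B$. The total flow on the arcs adding $i$ is $\sum_{A\ni i}e(A)=1$. So exactly one of these arcs is used, and we call its tail $pa_G(i)$. This defines a directed graph $G$ for which $e$ is given by (2), and the terms of (10) are $\prod_ip(x_i\mid x_{pa_G(i)})$.

Suppose that $G$ has a directed cycle, possibly of length two. Take $x,x'$ that differ exactly on its nodes, and let $p$ tend to the uniform distribution on $\{x,x'\}$. Each node of the cycle is then determined by a parent, and every other node is constant. So the terms at $x$ and at $x'$ both tend to 1, contradicting (10). □

**Definition 2.** A structure $\mathcal I$ is *of BN type on $\mathsf X$* if there is an acyclic directed graph $G$ with $c_G=c_{\mathcal I}$ such that $M(\mathcal I,\mathsf X)$ and $M(G,\mathsf X)$ coincide near $\mathbf 1$.

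The condition $c_G=c_{\mathcal I}$ ensures that the BN structure does not depend on $\mathsf X$.

**Theorem 2.** *For a smooth structure $\mathcal I$, exactly one of the following holds.*

*(A) $\mathcal I$ is of BN type on every sample space, and its estimator is given by (1).*

*(B) There is a number $k_0$ such that $\mathrm{Gal}(\mathcal I,\mathsf X)$ involves $S_m$ whenever $|\mathsf X_i|>k_0+m$ for all $i$. In particular, if all $|\mathsf X_i|>k_0+5$, then neither $\Psi$ nor the maximized log-likelihood has a closed form.*

*If $\mathcal I$ is not of BN type on $\mathsf X^0$, then (B) holds with $k_0=8\max_i\prod_{j\ne i}|\mathsf X^0_j|$.*

*Proof.* In case (A) all the Galois groups are trivial, so the two cases exclude each other.

Suppose that (6) holds on $\mathsf X^0$ for every variable. Lemma 4 gives (9). The identity $|\Psi(n)|=|n|$ gives (10) near the uniform distribution, and hence for all positive distributions, because both sides are rational. By Lemma 5, $e=e_G$, so $c_{\mathcal I}=c_G$. Near $\mathbf 1$ each of the two models is the set of fixed points of (1). Hence $\mathcal I$ is of BN type on $\mathsf X^0$.

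So if $\mathcal I$ is not of BN type on $\mathsf X^0$, Theorem 1(ii) holds for some $i$, with $\mathsf Y=\prod_{j\ne i}\mathsf X_j^0$. Since $k_0\ge|\mathsf X_j^0|$ for all $j$, Corollary 1 gives the first claim of (B). The second follows from (F1) and $\Psi=\exp\nabla L$. □

A permutation group that involves $S_m$ acts on at least $m$ points. So the number of branches of $\Psi$, its maximum likelihood degree, is either always one or unbounded as the sample space grows.

## 7 Graphical models

For CI models and hierarchical models, the binary sample space decides between the two cases.

**Corollary 2.** *Let $\mathcal I$ be a smooth list of CI statements, or a single statement with margin $N$. Then either (A) holds, or (B) holds with $k_0=2^{|N|+2}$. For a single statement with margin $N$, case (A) occurs iff the hierarchical model is decomposable.*

*Proof.* Hierarchical models are linear in $\log p$, hence smooth. If $\mathcal I$ is not of BN type on the binary space, Theorem 2 gives $k_0=8\cdot2^{|N|-1}$. Suppose that it is of BN type there, with graph $G$.

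In the CI case, each statement of $\mathcal I$ holds on an open piece of the binary model of $G$, and hence on all of it by analyticity. A CI statement valid throughout this model is a d-separation in $G$ (Meek, 1995). So $M(G,\mathsf X)\subseteq M(\mathcal I,\mathsf X)$ for every $\mathsf X$. Near $\mathbf 1$ both are manifolds of dimension $\sum_Ac_G(A)\dim V_A$, and (A) follows.

In the hierarchical case, the class $\{A:c_G(A)=1\}$ is closed under subsets. An immorality $a\to c\leftarrow b$ would give $c_G(\{a,b,c\})=1$ and $c_G(\{a,b\})=0$, so $G$ has none. Its underlying graph is therefore chordal, and the class consists of the complete sets of that graph. The model is thus decomposable. Conversely, a decomposable model is the model of a BN structure on every sample space (Lauritzen, 1996). □

For the usual graphical classes, the local agreement in (A) is global.

**Corollary 3.** *Let $\mathcal G$ be an undirected graph, a chain graph with the LWF or the multivariate regression interpretation, or an acyclic directed mixed graph with the m-separation criterion. Then one of the following holds.*

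*(i) Some acyclic directed graph has the same positive Markovian distributions as $\mathcal G$ on every sample space.*

*(ii) Whenever all variables have more than $2^{|N|+2}+5$ states, neither the maximum likelihood estimator nor the maximized log-likelihood of $\mathcal G$ has a closed form.*

*Proof.* These models are defined by CI statements, are smooth, and have rational parametrizations (Lauritzen, 1996; Drton, 2009; Evans and Richardson, 2014). By Corollary 2, either (ii) holds or we are in case (A), with a graph $G$.

In case (A), the Zariski closure of the model is irreducible and contains $M(G,\mathsf X)$. It satisfies the equations (3), whose complex solutions near $\mathbf 1$ form a manifold of dimension $\dim M(G,\mathsf X)$. So the two models have the same Zariski closure. Each of them is cut out of the positive tables by polynomial equations, so they are equal. □

## Conclusions

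Among smooth factorization structures, those with a closed-form likelihood on all sample spaces are exactly those of BN type, and their formula is determined by the characteristic imset. An extension of the algebraic approach to chain graphs or mixed graphs can still use consistent surrogate criteria. On large sample spaces, however, no closed formula reproduces the exact maximized likelihood, or the exact BIC, of such a graph unless it defines a BN structure.

Two questions remain open. The threshold $2^{|N|+2}+5$ comes from a rough count of slices, and a bound independent of $N$ may hold. Also, Theorem 2 does not cover structures that are singular at the uniform distribution. Their estimators may be given by different formulas in different regions, and we do not know when all these formulas have a closed form.

## References

Bryan Andrews, Gregory F. Cooper, Thomas S. Richardson and Peter Spirtes. 2022. The m-connecting imset and factorization for ADMG models. arXiv:2207.08963.

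Maurice S. Bartlett. 1935. Contingency table interactions. *Supplement to the Journal of the Royal Statistical Society*, 2:248–252.

Wicher P. Bergsma and Tamás Rudas. 2002. Marginal models for categorical data. *Annals of Statistics*, 30:140–159.

Jane Ivy Coons and Seth Sullivant. 2021. Quasi-independence models with rational maximum likelihood estimator. *Journal of Symbolic Computation*, 104:917–941.

Mathias Drton. 2009. Discrete chain graph models. *Bernoulli*, 15:736–753.

Eliana Duarte, Orlando Marigliano and Bernd Sturmfels. 2021. Discrete statistical models with rational maximum likelihood estimator. *Bernoulli*, 27:135–154.

Robin J. Evans. 2020. Model selection and local geometry. *Annals of Statistics*, 48:3513–3544.

Robin J. Evans and Thomas S. Richardson. 2014. Markovian acyclic directed mixed graphs for discrete data. *Annals of Statistics*, 42:1452–1482.

Ofer Gabber and François Loeser. 1996. Faisceaux pervers ℓ-adiques sur un tore. *Duke Mathematical Journal*, 83:501–606.

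David Gale. 1957. A theorem on flows in networks. *Pacific Journal of Mathematics*, 7:1073–1082.

Dan Geiger, Christopher Meek and Bernd Sturmfels. 2006. On the toric algebra of graphical models. *Annals of Statistics*, 34:1463–1492.

Jonathan Hauenstein, Jose Israel Rodriguez and Bernd Sturmfels. 2014. Maximum likelihood for matrices with rank constraints. *Journal of Algebraic Statistics*, 5:18–38.

Zhongyi Hu and Robin J. Evans. 2024. Towards standard imsets for maximal ancestral graphs. *Bernoulli*, 30(3).

June Huh. 2014. Varieties with maximum likelihood degree one. *Journal of Algebraic Statistics*, 5:1–17.

Askold Khovanskii. 2014. *Topological Galois Theory*, Springer.

Bernard O. Koopman. 1936. On distributions admitting a sufficient statistic. *Transactions of the American Mathematical Society*, 39:399–409.

Steffen L. Lauritzen. 1996. *Graphical Models*, Clarendon Press.

Christopher Meek. 1995. Strong completeness and faithfulness in Bayesian networks. In *11th Conference on Uncertainty in Artificial Intelligence*, pages 411–418.

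Milan Studený. 2005. *Probabilistic Conditional Independence Structures*, Springer.

Milan Studený and David Haws. 2013. On polyhedral approximations of polytopes for learning Bayesian networks. *Journal of Algebraic Statistics*, 4:59–92.

Milan Studený, Raymond Hemmecke and Silvia Lindner. 2010. Characteristic imset: a simple algebraic representative of a Bayesian network structure. In *5th European Workshop on Probabilistic Graphical Models*, pages 257–265.
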